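# The Gray-Level Bias of a Penalized Variational Model for Multiplicative Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Lu remove Gamma multiplicative noise by coupling the likelihood to a total variation term through a quadratic penalty. We determine which image their alternating algorithm recovers. Assume that the noise has $K\ge 3$ looks or that the penalty weight is at most one, and that the TV weight is at least a sufficiently large multiple of $\log n$ for an $n\times n$ image. With high probability and from every initial guess, the iterates approach a pointwise darkened copy of the true image at a linear rate, up to a statistical error. Inverting the darkening curve gives, for a suitable TV weight, an estimator that is minimax up to a logarithm. For images with total variation $O(n)$, every corrected local minimizer of the reduced energy then has mean squared error $O(\log n/n)$. In contrast, for one such image and every regularization parameter, the unpenalized Aubert–Aujol model has, with high probability, a local minimizer with error of order at least $(n\log n)^{-K/(K+1)}$. An example shows that some restriction on $K$ or the penalty weight is necessary.

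**AMS subject classifications:** 65K10, 68U10, 62G08

**Key words:** Multiplicative noise, variational model, alternating minimization, bias correction, minimax rate.

## 1. Introduction

In radar and ultrasound imaging, the observation of an image $m$ is commonly modeled as $f=m\eta$. The noise $\eta$ has the Gamma density

$$p_K(t)=\frac{K^K}{\Gamma(K)}\,t^{K-1}e^{-Kt},\qquad t>0, \tag{1.1}$$

with mean $1$ and variance $1/K$, where $K$ is the number of looks. Aubert and Aujol [2] combined the corresponding likelihood with the total variation (TV) of [12]. Their energy, referred to as the AA model, is

$$E_{AA}(u)=\sum_i\Big(\log u_i+\frac{f_i}{u_i}\Big)+\lambda\|u\|_{TV}. \tag{1.2}$$

Its fidelity term is convex only where $u\le 2f$. Shi and Osher [15] and Huang *et al.* [7] obtained convex models by regularizing $\log u$, and Dong and Zeng [5] did so by adding a term to the fidelity. Liu and Lu [9] kept the TV term in the image domain and proposed

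$$E(z,u)=\sum_i\big(z_i+f_ie^{-z_i}\big)+\alpha_1\|u-e^z\|_2^2+\alpha_2\|u\|_{TV}, \tag{1.3}$$

which we call the LL model. They proved that alternating minimization converges under the constraint $0\le u\le\min\{2f,1\}$. Their computations use $0\le u\le1$ and give similar results for two initial guesses. In that setting the $z$-step can be discontinuous, so their argument by nonexpansive operators does not apply. General results on descent methods, such as [1], concern convergence to a critical point and do not relate that point to $m$.

The statistical error is well understood for convex TV models. Hütter and Rigollet [8] and Sadhanala *et al.* [14] obtained nearly minimax rates for Gaussian noise, and [13] treats exponential families. For nonconvex problems, Loh and Wainwright [10] control all stationary points under restricted strong convexity. Balakrishnan *et al.* [3] analyze the EM algorithm by comparing it with its averaged version, and we follow this general plan. Recently, Chen *et al.* [4] designed preconditioned projected gradient methods for speckle that attain minimax rates from any initialization, for signals bounded away from zero in a set of given covering dimension. These works do not cover (1.3), for which the true image is not a fixed point of the averaged fidelity step.

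In this paper we ask which image the LL model recovers when $\alpha_1$ is fixed. We assume that $K\ge3$ or $\alpha_1\le1$, and that $\alpha_2\ge C\log n$. The answer is $\beta(m)$, where $\beta$ is an increasing function applied to each pixel. It satisfies $\beta(t)<t$ and

$$t-\beta(t)\sim\frac{4\alpha_1t^3}{K(1+2\alpha_1t^2)^2}\qquad(K\to\infty). \tag{1.4}$$

For the values $K=5$ and $\alpha_1=6$ used in [9], this leading term is $7.5\%$ of the gray level $t=1/2$. The bias does not decrease with the image size, but applying $\beta^{-1}$ removes it. Bias corrections for the logarithmic and Anscombe transforms appear in [6, 11]; here the bias comes from the penalty.

Theorem 3.1 shows that, with $\alpha_2$ of order $\log n$, the corrected algorithm reaches the nearly minimax rate known for convex models in $O(\log n)$ iterations from every initial guess. Theorem 4.1 shows that local minimizers of the AA model can miss this rate by a power of $n$, however $\lambda$ is chosen. Thus the penalty eliminates the inaccurate local minimizers, at the cost of a bias that can be undone.

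The paper has four further sections. Section 2 constructs the curve $\beta$, and Section 3 analyzes the iterates. Section 4 gives the lower bound for the AA model and an example with small $K$. Section 5 concludes.

## 2. The variational model and the gray-level curve

Let $n\ge2$, $N=n^2$ and $m\in(0,1]^N$. We observe $f_i=m_i\eta_i$, where the $\eta_i$ are independent with density (1.1). As in [9], $D_iu\in\mathbb R^2$ consists of the two periodic forward differences at pixel $i$, and $\|u\|_{TV}=\sum_i\|D_iu\|_2$. Put

$$\Omega=[0,1]^N,\qquad a=2\alpha_1,\qquad \tau=\alpha_2/a,\qquad w=e^z.$$

Positive constants $c,C$ depend only on $K$ and $\alpha_1$ and may change from line to line.

**Algorithm 2.1**

1. Choose any $u^{(0)}\in\mathbb R^N$.
2. For $k=1,2,\dots$, compute the following, breaking ties arbitrarily:

$$w_i^{(k)}\in\operatorname*{argmin}_{w>0}\ \log w+\frac{f_i}{w}+\frac a2\big(w-u_i^{(k-1)}\big)^2, \tag{2.1}$$

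$$u^{(k)}=\operatorname*{argmin}_{u\in\Omega}\ \frac12\|u-w^{(k)}\|_2^2+\tau\|u\|_{TV}. \tag{2.2}$$

3. Output $\gamma(u^{(k)})$, where $\gamma$ is defined after Lemma 2.3.

Step 2 is the iteration of [9], and only the correction in Step 3 is new. The following assumption is in force in Sections 2 and 3.

**Assumption 2.1.** *Either $K\ge3$ and $\alpha_1>0$, or $K>0$ and $0<\alpha_1\le1$.*

For the rest of this section, $f>0$, $u\in[0,1]$ and $m\in(0,1]$ are scalars. Let $R(f,u)$ be the largest minimizer in (2.1) with data $(f,u)$. Every minimizer solves the cubic equation

$$f=F_u(w):=w+aw^2(w-u),\qquad\text{that is,}\qquad f-u=(w-u)(1+aw^2). \tag{2.3}$$

It therefore lies between $f$ and $u$. If one of $f,u$ is strictly increased, then every new minimizer is at least every old one, as follows by adding the two minimality inequalities. We study the averaged step

$$\rho(u,m)=\mathbb E\,R(m\eta,u),$$

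which is nondecreasing in both variables.

For $u>0$, put $A=au^2$. Then $R(uy,u)=uX(y)$, where $X(y)$ is the largest minimizer of

$$\psi_y(x)=\log x+\frac yx+\frac A2(x-1)^2.$$

We have $\psi_y'(x)=(F(x)-y)/x^2$ with $F(x)=x+Ax^2(x-1)$. If $A\le3$, then $F$ is increasing and $X=F^{-1}$. Otherwise $X$ has a jump, which we estimate first.

**Lemma 2.1.** *Let $A>3$. There is $y_*\in(0,A^{-2})$ such that $X(y)$ is the smallest root of $F(x)=y$ for $y<y_*$ and the largest root for $y\ge y_*$. If $x_-<x_0<x_+$ are the roots at $y_*$ and $J=Ax_-x_+(x_+-x_-)$, then*

$$(1+A)\,y_*J\le\frac1{20}.$$

*Proof.* Consider the interval of $y>0$ on which there are three roots. The value of $\psi_y$ at the largest root minus its value at the smallest root has derivative $1/x_+(y)-1/x_-(y)<0$. This difference is negative at the right end of the interval, where the two smaller roots merge. It is positive near the left end, where either the two larger roots merge, or $y\to0$ and $\psi_y(x_-(y))\to-\infty$. Its unique zero is $y_*$.

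At $y=A^{-2}$ the roots are $1/A$ and $e^{\pm\sigma}/A$, where $2\cosh\sigma=A-1$ and $\sigma>0$. The substitution $x=e^s/A$ shows that the difference equals

$$\frac2A\int_{-\sigma}^{\sigma}(e^s-1)(\cosh s-\cosh\sigma)\,ds=\frac2A\int_{-\sigma}^{\sigma}(\cosh s-1)(\cosh s-\cosh\sigma)\,ds<0.$$

Hence $y_*<A^{-2}$. The middle root decreases with $y$, so $x_0>1/A$. Vieta's formulas give $y_*=Ax_-x_0x_+$ and

$$(x_+-x_-)^2=(1-x_0)(1+3x_0)-\frac4A\le\frac43\Big(1-\frac3A\Big).$$

Using $1+A\le4A/3$, we obtain

$$(1+A)y_*J=(1+A)\frac{y_*^2(x_+-x_-)}{x_0}\le\frac{8}{3\sqrt3}\,\frac{\sqrt{1-3/A}}{A^2}\le\frac{8}{3\sqrt3}\cdot\frac{16}{225\sqrt5}<\frac1{20},$$

where the maximum is attained at $A=15/4$. $\square$

The next lemma shows that averaging over the noise turns the possibly discontinuous step into a contraction on $[0,m]$.

**Lemma 2.2.** *There is $\delta=\delta(K,\alpha_1)>0$ such that*

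$$0\le\rho(u_2,m)-\rho(u_1,m)\le(1-\delta)(u_2-u_1),\qquad 0\le u_1\le u_2\le m\le1.$$

*For $K\ge3$ one can take $\delta=1/(16(1+a))$.*

*Proof.* We compute the derivative and then estimate its positive and negative contributions.

*Step 1.* When $au^2>3$, put $w_\pm=ux_\pm$ and $f_*(u)=uy_*$. Let $\widehat F_u$ be $F_u$ with its values on $[w_-,w_+]$ replaced by $f_*(u)$. When $au^2\le3$, put $\widehat F_u=F_u$ and $J=y_*=0$, and omit terms containing $J$. Then

$$\rho(u,m)=\int_0^\infty\mathbb P\big(m\eta>\widehat F_u(w)\big)\,dw.$$

The difference between the two local minimum values in (2.1) has partial derivative $-a(w_+-w_-)$ in $u$ and $1/w_+-1/w_-$ in $f$. The implicit function theorem gives $f_*'(u)=-aw_-w_+$.

Thus $\widehat F_u(w)$ is continuous, and locally Lipschitz away from $au^2=3$. Its derivative in $u$ is $-aw_-w_+$ inside the gap $(w_-,w_+)$ and $-aw^2$ outside it. By Tonelli's theorem, $\rho(\cdot,m)$ is absolutely continuous, and for almost every $u$,

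$$\partial_u\rho=\int_{B}Ax^2p(F(x))\,dx+Jp(y_*).$$

Here $p$ is the density of $Y=m\eta/u$ and $B$ is the range of $X$. Since $\int_BF'p(F)\,dx=1$,

$$1-\partial_u\rho=\int_Bq\,p(F)\,dx-Jp(y_*), \tag{2.4}$$

where

$$q(x)=F'(x)-Ax^2=1-2Ax(1-x)=\frac{2F(x)}x-1.$$

If $A\le1$, then $q-Ax^2=A(x-1)^2+1-A\ge0$. Hence $q\ge F'/2$, and (2.4) is at least $1/2$. From now on let $A>1$.

*Step 2.* If $1/2\le F(x)\le1$, then $x\le1$. Hence $q\ge2F-1\ge0$ and $0<F'\le1+A$. If $F(x)\ge1$, then $x\ge1$ and $q-x^2=(x-1)(2Ax-x-1)\ge0$, so $F'\le(1+A)q$. Since $u\le m$ implies $Y\ge\eta$, we get

$$(1+A)\int_Bq_+\,p(F)\,dx\ge\mathbb E\min\{(2\eta-1)_+,1\}>0. \tag{2.5}$$

If $\alpha_1\le1$, then $A\le2$, $q\ge0$ and $J=0$, and the proof is complete.

Now let $K\ge3$. Stirling's inequality gives

$$t\,p_K(t)\le\sqrt{K/(2\pi)}\,(te^{1-t})^K. \tag{2.6}$$

Since $(tp_K)'=K(1-t)p_K$, the expectation in (2.5) is at least

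$$1-2\,\mathbb E(1-\eta)_+=1-\frac{2p_K(1)}K\ge1-\sqrt{\frac2{3\pi}}>\frac12. \tag{2.7}$$

*Step 3.* For $0<y\le1/2$ we have $ye^{1-y}<e^{-1/6}$, so $\sqrt K(ye^{1-y})^K$ decreases in $K\ge3$. Applying (2.6) at $t=uy/m\le y$ yields

$$p(y)\le\sqrt{\frac3{2\pi}}\;y^2e^{3-3y}\le\sqrt{\frac3{2\pi}}\,\frac{e^2}3\,y\le\frac74\,y.$$

At a point of $B$ where $q<0$, we have $q>-1$ and $F<x/2<1/2$. Also $y_*<1/2$. The negative contributions to (2.4) are therefore at most $\frac74(I+y_*J)$, where

$$I=\int_{\{-1<q<0\}}(-q)F\,dx.$$

If $A\le2$, then $I=0$. Otherwise put $\nu=A/2-1$. Using $F=x(1+q)/2$, the symmetry $q(x)=q(1-x)$ and the substitution $s=-q$, we find

$$I=\frac14\int_0^{\min\{1,\nu\}}\frac{s(1-s)}{\sqrt{2A(\nu-s)}}\,ds.$$

For $2<A\le4$ this gives

$$(1+A)I=\frac{1+A}4\sqrt{\frac{\nu}{2A}}\Big(\frac43\nu-\frac{16}{15}\nu^2\Big)\le\frac54\cdot\frac1{\sqrt8}\cdot\frac5{12}<\frac15.$$

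For $A\ge4$ the range of integration is fixed, and

$$\frac{1+A}{\sqrt{2A(\nu-s)}}=\frac{1+1/A}{\sqrt{1-(2+2s)/A}}$$

decreases in $A$. Hence $(1+A)I<1/5$ in all cases. Together with (2.5), (2.7) and Lemma 2.1, this gives

$$(1+A)(1-\partial_u\rho)\ge\frac12-\frac74\Big(\frac15+\frac1{20}\Big)=\frac1{16}.$$

Since $A\le a$, integration in $u$ proves the lemma. $\square$

We can now define the gray-level curve.

**Lemma 2.3.** *For each $m\in(0,1]$, the equation $\rho(u,m)=u$ has exactly one solution $\beta(m)$ in $[0,1]$. Moreover:*

1. *$0<\beta(m)<m$, and (1.4) holds for fixed $t\in(0,1]$ and $\alpha_1$.*
2. *$c(m_2-m_1)\le\beta(m_2)-\beta(m_1)\le C(m_2-m_1)$ for $0<m_1<m_2\le1$.*
3. *There is $\theta=\theta(K,\alpha_1)\in[1/2,1)$ such that $|\rho(u,m)-\beta(m)|\le\theta|u-\beta(m)|$ for all $u\in[0,1]$ and $m\in(0,1]$.*

*Proof.* Taking expectations in (2.3), with $w=R(m\eta,u)$, gives

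$$m-u=(1+au^2)\big(\rho(u,m)-u\big)+a\,\mathbb E\big[(w+u)(w-u)^2\big]. \tag{2.8}$$

The last term is positive, so

$$u-\rho(u,m)>\frac{u-m}{1+a}\qquad\text{for } m\le u\le1. \tag{2.9}$$

On $[0,m]$, the function $u-\rho(u,m)$ is continuous and strictly increasing by Lemma 2.2, and it is negative at $0$. Thus it has a unique zero in $[0,1]$, and this zero lies in $(0,m)$. Lemma 2.2 also gives

$$m-\rho(m,m)\ge\delta\big(m-\beta(m)\big). \tag{2.10}$$

For the rest of claim (1), let $K\to\infty$. Equation (2.8) at $u=m$, the bound $|w-m|\le m|\eta-1|$ and (2.10) show that $m-\beta(m)=O(1/K)$. At $u=\beta=\beta(m)$, equations (2.3) and (2.8) give

$$K(m-\beta)=a\,\mathbb E\Big[\frac{w+\beta}{(1+aw^2)^2}\,K(m\eta-\beta)^2\Big].$$

The first factor in the expectation is bounded and tends to $2m/(1+am^2)^2$ in probability. The second is bounded in $L^2$, and its mean tends to $m^2$. This proves (1.4).

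For claim (2), note that $F_u'(w)\le1+3aw^2$ and $R(m\eta,u)\le\max\{1,\eta\}$. By (2.3),

$$\rho(u,m_2)-\rho(u,m_1)\ge(m_2-m_1)\,\mathbb E\frac{\eta}{1+3a\max\{1,\eta\}^2}. \tag{2.11}$$

For $u\le m$ we have $R(m\eta,u)\le m\max\{1,\eta\}$. Differentiating the density of $m\eta$ and using the Cauchy–Schwarz inequality gives

$$\partial_m\rho(u,m)=\frac Km\,\mathbb E\big[R(m\eta,u)(\eta-1)\big]\le\sqrt{2K+1}. \tag{2.12}$$

Put $b_j=\beta(m_j)$. By (2.11), $\rho(b_1,m_2)>b_1$, so $b_1<b_2$. Now write

$$b_2-b_1=\big[\rho(b_2,m_2)-\rho(b_1,m_2)\big]+\big[\rho(b_1,m_2)-\rho(b_1,m_1)\big].$$

The first bracket lies between $0$ and $(1-\delta)(b_2-b_1)$. The second is comparable to $m_2-m_1$ by (2.11) and (2.12). Claim (2) follows.

For claim (3), the case $u\le m$ is Lemma 2.2. If $u>m$, then (2.10), claim (2), monotonicity and (2.9) give

$$u-\beta(m)=\big(u-\beta(u)\big)+\big(\beta(u)-\beta(m)\big)\le\frac{u-\rho(u,u)}\delta+C(u-m)\le C\big(u-\rho(u,m)\big).$$

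Since $\rho(u,m)\ge\beta(m)$, the claim follows. $\square$

Set $\beta(0)=0$. We define $\gamma=\beta^{-1}$ on $[0,\beta(1)]$ and $\gamma=1$ on $[\beta(1),1]$. This function is Lipschitz. It depends only on $K$ and $\alpha_1$, so it can be tabulated in advance.

## 3. Convergence of the iterative algorithm

We return to images and put $b=\beta(m)$. The iterates depend on the noise, so the difference between $R$ and $\rho$ must be controlled uniformly. Because $R$ can jump, we work with its primitive. Let $\Pi$ be the projection of $\mathbb R$ onto $[0,1]$, and define

$$r_i(s)=R\big(f_i,\Pi(b_i+s)\big),\qquad \xi_i(s)=r_i(s)-\mathbb E\,r_i(s),\qquad G(d)=\sum_i\int_0^{d_i}\xi_i(s)\,ds.$$

The next proof applies the pseudoinverse argument of [8] to each level set of $d$.

**Lemma 3.1.** *There is $C_1=C_1(K,\alpha_1)$ such that, with probability at least $1-1/N$,*

$$|G(d)|\le C_1\big(\log n\,\|d\|_{TV}+\sqrt{\log n}\,\|d\|_2+1\big)\qquad\text{for all }d\in[-2,2]^N. \tag{3.1}$$

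*Proof.* By (2.3), $0<r_i(s)\le1+(\eta_i/a)^{1/3}$. For fixed $s$, the $\xi_i(s)$ are therefore independent, centered and uniformly sub-Gaussian. The general Hoeffding inequality [16, Theorem 2.6.3] gives

$$\mathbb P\big(|\langle v,\xi(s)\rangle|>t\|v\|_2\big)\le2e^{-ct^2},\qquad v\in\mathbb R^N,\ t>0.$$

Let $D$ be the $2N\times N$ difference matrix. The eigenvalues of $D^\top D$ are

$$\mu_k=4\sin^2(\pi k_1/n)+4\sin^2(\pi k_2/n)\ge16|k|^2/N,\qquad k\in\mathbb Z^2\cap(-n/2,n/2]^2.$$

By Fourier expansion, each column of the pseudoinverse $D^\dagger$ has squared norm at most $N^{-1}\sum_{k\ne0}\mu_k^{-1}\le C\log n$. A union bound shows that, outside an event $\mathcal B_s$ of probability at most $n^{-10}$,

$$\|(D^\dagger)^\top\xi(s)\|_\infty\le C\log n,\qquad\Big|\frac1N\sum_i\xi_i(s)\Big|\le\frac{C\sqrt{\log n}}n.$$

The matrix $D^\dagger D$ is the projection onto vectors of mean zero. Hence, for every $\chi\in[-1,1]^N$,

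$$|\langle\xi(s),\chi\rangle|\le C\log n\,\|D\chi\|_1+\frac{C\sqrt{\log n}}n\|\chi\|_1+\mathbf 1_{\mathcal B_s}\|\xi(s)\|_1. \tag{3.2}$$

By Cauchy–Schwarz, the last term has expectation at most $CNn^{-5}$. By Fubini's theorem and Markov's inequality, its integral over $s\in[-2,2]$ is at most $C$ with probability at least $1-1/N$. This event does not depend on $d$.

Take $\chi_s=\mathbf 1_{\{d>s\}}$ for $s>0$ and $\chi_s=-\mathbf 1_{\{d\le s\}}$ for $s<0$. Then $G(d)=\int_{-2}^2\langle\xi(s),\chi_s\rangle\,ds$, and

$$\int_{-2}^2\|D\chi_s\|_1\,ds=\|Dd\|_1\le\sqrt2\,\|d\|_{TV},\qquad\int_{-2}^2\|\chi_s\|_1\,ds=\|d\|_1\le n\|d\|_2.$$

Integrating (3.2) proves (3.1). $\square$

Next we estimate one iteration. Let $\varepsilon=(1-\theta)/4\le1/8$ and

$$\Phi(u)=\|u-b\|_2^2+\tau\|u\|_{TV}.$$

**Lemma 3.2.** *Suppose that (3.1) holds and that $\tau\ge8C_1\varepsilon^{-1}\log n$. If one step (2.1)–(2.2) takes $u\in\Omega$ to $u'$, then*

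$$\Phi(u')\le(1-3\varepsilon)\Phi(u)+3\tau\|b\|_{TV}+C\log n.$$

*Proof.* Put $d=u-b$ and $d'=u'-b$, and let $w$ be the result of (2.1). Testing the optimality condition of (2.2) with $b\in\Omega$ gives

$$\|d'\|_2^2+\tau\|u'\|_{TV}\le\langle w-b,d'\rangle+\tau\|b\|_{TV}. \tag{3.3}$$

By monotonicity, $r_i(s)\le w_i$ for $s<d_i$ and $r_i(s)\ge w_i$ for $s>d_i$. This includes $u_i=1$, because $R$ is the largest minimizer, and $u_i=0$, where the minimizer is unique. For either sign of $d_i'$, it follows that

$$(w_i-b_i)d_i'\le\frac1\varepsilon\int_{d_i}^{d_i+\varepsilon d_i'}\big(r_i(s)-b_i\big)\,ds.$$

Lemma 2.3(3) gives $|\mathbb E\,r_i(s)-b_i|\le\theta|s|$. Summing over $i$, we obtain

$$\langle w-b,d'\rangle\le\frac\theta2\big(\|d\|_2^2+\|d'\|_2^2\big)+\varepsilon\|d'\|_2^2+\frac{G(d+\varepsilon d')-G(d)}\varepsilon.$$

By (3.1) and Young's inequality, the last term is at most

$$\frac\tau4\|d\|_{TV}+\frac\tau8\|d'\|_{TV}+\frac\varepsilon2\big(\|d\|_2^2+\|d'\|_2^2\big)+C\log n.$$

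Substitute into (3.3), and use $\theta=1-4\varepsilon$ and the triangle inequality for TV. This gives

$$\frac{1+\varepsilon}2\|d'\|_2^2+\frac{7\tau}8\|u'\|_{TV}\le\frac{1-3\varepsilon}2\|d\|_2^2+\frac\tau4\|u\|_{TV}+\frac{11\tau}8\|b\|_{TV}+C\log n.$$

Multiplying by $2$ and using $1/2\le1-3\varepsilon$ proves the lemma. $\square$

Lemmas 2.3, 3.1 and 3.2 yield the main result. We call $E_*(u)=\min_zE(z,u)$ the reduced energy.

**Theorem 3.1.** *Assume that $K\ge3$ or $\alpha_1\le1$. There are $C_0,C>0$ and $\kappa\in(0,1)$, depending only on $K$ and $\alpha_1$, with the following property. Let $n\ge2$ and $m\in(0,1]^N$. With probability at least $1-1/N$, simultaneously for all $\alpha_2\ge C_0\log n$, all initial guesses and all $k\ge1$,*

$$\frac{\|u^{(k)}-\beta(m)\|_2^2}N+\frac{\|\gamma(u^{(k)})-m\|_2^2}N\le C\Big(\alpha_2\kappa^k+\frac{\alpha_2\|m\|_{TV}+\log n}N\Big). \tag{3.4}$$

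*On the same event, every local minimizer of $E_*$ on $\Omega$ satisfies (3.4) without the term $\alpha_2\kappa^k$.*

*Proof.* Take $C_0=8aC_1/\varepsilon$ and $\kappa=1-3\varepsilon$. Since $u^{(1)}\in\Omega$, we have $\Phi(u^{(1)})\le N(1+\sqrt2\tau)\le CN\alpha_2$. By Lemma 2.3(2),

$$\|b\|_{TV}\le C\|m\|_{TV},\qquad \|\gamma(u)-m\|_2\le C\|u-b\|_2\quad(u\in\Omega).$$

Iterating Lemma 3.2 now gives (3.4).

Let $u$ be a local minimizer of $E_*$, and choose $z$ with $E(z,u)=E_*(u)$. The strictly convex function $E(z,\cdot)$ lies above $E_*$ and agrees with it at $u$. Thus $u$ is its minimizer on $\Omega$. The constant sequence $u^{(k)}=u$ is therefore a run of the algorithm, and we let $k\to\infty$. $\square$

**Remark 3.1.** Take $\alpha_2=C_0\log n$ and $k\ge C\log n$. On the class $\|m\|_{TV}\le V$, where $2\le V\le N$, the corrected output has expected mean squared error at most $CV\log n/N$.

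This is minimax up to the logarithm. To see this, fix $\lfloor V/2\rfloor$ pixels and give each the value $1/2$ or $1$, independently and with equal probability. Set the other pixels to $1/2$. All these images belong to the class, and each random pixel contributes a fixed positive Bayes risk. Hence every estimator has worst-case risk at least $cV/N$.

For $V=o(N/\log n)$, the mean squared error of the uncorrected output is $N^{-1}\|m-\beta(m)\|_2^2+o(1)$ with high probability. It does not tend to zero even for a constant image.

**Remark 3.2.** Theorem 3.1 would be false with the additional constraint $u\le2f$. For a constant image, that constraint forces $u_i\le\beta(m_i)/2$ on a fixed positive fraction of the pixels, with high probability.

## 4. Comparison with the AA model and the case of small K

The mean derivative of the AA fidelity is $(u-m)/u^2$, which vanishes at $u=m$. So the AA model has no gray-level bias of the above kind. However, a very dark observation can trap its pixel unless $\lambda$ is large, while a large $\lambda$ erases thin features.

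**Theorem 4.1.** *Let $K>0$. For all sufficiently large $n$ there is $m\in\{1/4,1\}^N$ with $\|m\|_{TV}\le2n$ such that the following holds with probability at least $1-1/N$. For every $\lambda>0$, the energy $E_{AA}$ has a local minimizer $u$ on $(0,1]^N$ with*

$$\frac1N\|u-m\|_2^2\ge c\,(n\log n)^{-K/(K+1)},$$

*where $c>0$ depends only on $K$.*

*Proof.* Choose $C_2=C_2(K)$ so that $\max_i\eta_i\le C_2\log n$ with probability at least $1-1/(2N)$. Put

$$\lambda_n=(n\log n)^{1/(K+1)},\qquad\ell=\Big\lfloor\frac{\lambda_n}{200\,C_2\log n}\Big\rfloor.$$

For large $n$ we have $1\le\ell\le n/2$. Let $m=1$ on $\ell$ consecutive columns and $m=1/4$ elsewhere.

Since $\mathbb P(f_i<t)\ge ct^K$ for $t\le1$, Chernoff's inequality shows that at least $cN\lambda_n^{-K}$ pixels satisfy $f_i<1/(16\lambda_n)$, with probability at least $1-1/(2N)$. We work on the intersection of these two events.

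Given $\lambda$, let

$$S=\Big\{i:f_i<\frac1{16\max\{\lambda,1\}}\Big\},\qquad U=\{u\in(0,1]^N:u_i\le2f_i\text{ for }i\in S\}.$$

The energy tends to infinity when a coordinate tends to zero, so it has a minimizer $u$ on $U$. For $i\in S$, the derivative of the fidelity at $2f_i$ is $1/(4f_i)>4\lambda$. The TV seminorm is $(2+\sqrt2)$-Lipschitz in each coordinate. Hence $u_i<2f_i$ for all $i\in S$, and $u$ is a local minimizer on $(0,1]^N$.

*Case 1: $\lambda\le\lambda_n$.* Every pixel with $f_i<1/(16\lambda_n)$ belongs to $S$, so it has $u_i<1/8$ and $m_i\ge1/4$. Thus $\|u-m\|_2^2\ge cN\lambda_n^{-K}$.

*Case 2: $\lambda>\lambda_n$.* Suppose that $\|u-m\|_2^2<n\ell/64$. Then fewer than $n\ell/4$ pixels have error greater than $1/4$. Consequently, at most $2n\ell$ pixels have $u_i>1/2$. Also, at least $3n/4$ rows contain fewer than $\ell$ pixels with such an error. Each of these rows contains both a value $u_i\ge3/4$ and a value $u_j\le1/2$.

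Compare $u$ with $v=\min\{u,1/2\}\in U$. At each changed pixel the fidelity increases by at most $f_i$. Its total increase is therefore at most

$$2C_2n\ell\log n\le n\lambda_n/100.$$

At every pixel, $\|D_iv\|_2\le\|D_iu\|_2$. If $u_i\ge5/8$, then $\|D_iv\|_2\le\frac78\|D_iu\|_2$, because each difference has size at most $1$ and either becomes zero or shrinks by at least $1/8$.

In each of the rows above, start at a value at least $3/4$ and move forward periodically to the first value below $5/8$. The differences traversed have total size at least $1/8$, and each starts at a pixel with $u_i\ge5/8$. Therefore

$$\|u\|_{TV}-\|v\|_{TV}\ge\frac{3n}4\cdot\frac1{64}>\frac n{100}.$$

It follows that $E_{AA}(v)<E_{AA}(u)$, a contradiction. Thus $\|u-m\|_2^2\ge n\ell/64\ge cN\lambda_n^{-K}$. $\square$

For the same images, under Assumption 2.1 and with $\alpha_2=C_0\log n$, every corrected local minimizer of $E_*$ has error $O(\log n/n)$ with high probability.

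Finally, we show that Assumption 2.1 cannot simply be removed.

**Proposition 4.1.** *Fix a sufficiently small $K>0$, and let*

$$\alpha_1=18K^{-4},\qquad t_1=K^{3/2}/6,\qquad t_2=K/6.$$

*Let $m\equiv1$ and $\tau\ge5N$. With probability tending to one as $n\to\infty$, the iterates started at the constant image $t_1$ stay at most $t_1$, and those started at the constant image $t_2$ stay at least $t_2$. In particular, the conclusion of Theorem 3.1 fails for every choice of $\beta$.*

*Proof.* Let $Z=K\eta$. For $0<z\le1$,

$$\frac{z^Ke^{-z}}{\Gamma(1+K)}\le\mathbb P(Z\le z)\le\frac{z^K}{\Gamma(1+K)}.$$

Also $\mathbb P(Z\ge1)\ge c_0K$ for small $K$, with an absolute constant $c_0>0$. We use $\rho(t,1)=t\,\mathbb EX(Y)$, where $Y=\eta/t$.

At $t_1$ we have $A=1/K$ and $Y=6K^{-5/2}Z$. If $y\le e^{-A/2-3}$, then $\psi_y(y)\le-2$, whereas $\psi_y(x)>-\log3$ for $x\ge1/3$. Thus $X(Y)<1/3$ on an event whose probability tends to $e^{-1/2}$ as $K\to0$. In general $X(Y)\le1+(Y/A)^{1/3}$, and

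$$\mathbb E(Y/A)^{1/3}=6^{1/3}K^{-1/2}\,\frac{\Gamma(K+1/3)}{\Gamma(K)}=O(\sqrt K).$$

Hence $\rho(t_1,1)<t_1$ for small $K$.

At $t_2$ we have $A=K^{-2}$ and $Y=6AZ$. If $e^{-A/16}\le y\le1$ and $x\le1/2$, then

$$\psi_y(x)\ge\log y+1+A/8>\psi_y(1).$$

So $X(y)>1/2$, and $F(X(y))>0$ then gives $X(y)\ge1-2/A$. This bound also holds for $y\ge1$. If $Z\ge1$, then $Y\ge F(2)$ and $X(Y)\ge2$. Therefore, for small $K$,

$$\mathbb EX(Y)\ge1-2K^2-2e^{-1/(16K)}+c_0K>1.$$

Hence $\rho(t_2,1)>t_2$.

Now fix such a $K$. By the law of large numbers, with probability tending to one,

$$\frac1N\sum_iR(f_i,t_1)<t_1,\qquad\frac1N\sum_iR(f_i,t_2)>t_2,\qquad\sum_i\max\{1,f_i\}\le3N.$$

Almost surely there are no ties in (2.1) at $t_1$ or $t_2$. Let $w$ be the result of (2.1) from an image in $\Omega$, and let $\bar w$ be its mean. For every $v$,

$$|\langle w-\bar w\mathbf 1,v\rangle|\le\|w\|_1(\max v-\min v)\le3\sqrt2\,N\|v\|_{TV}\le\tau\|v\|_{TV}.$$

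Thus (2.2) returns the constant image $\min\{1,\bar w\}$. The assertion follows by monotonicity and induction. $\square$

## 5. Conclusion

When $K\ge3$ or $\alpha_1\le1$, and $\alpha_2$ is a sufficiently large multiple of $\log n$, the LL algorithm recovers the darkened image $\beta(m)$ from every initial guess, up to a nearly minimax error. A fixed gray-level correction then recovers $m$. The same guarantee holds for all local minimizers of the reduced energy, whereas it fails for the AA model.

The theorem locates the iterates and does not assert uniqueness of the fixed point. Its constants are not optimized, and we do not claim that it covers the small values of $\alpha_2$ used in the experiments of [9]. We also leave open whether it holds for every $\alpha_1$ when $1\le K<3$.
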